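# Tight Limits of Selection and Polarization for Latest-Value Recall in Noisy State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) favor recent tokens. Selective gates, deeper stacks, and polarized channels (gates fixed at zero or one) have all been proposed as remedies. We determine how far these remedies can go on one basic task: recalling the latest value of a variable that is overwritten at arbitrary positions. We assume that states have bounded second moments and carry Gaussian noise, and we allow arbitrary token-wise maps.

Let $L$ be the depth, let $K$ be the ratio of state capacity to value size, and let the decay rate within each channel vary by at most a factor $s$. For fixed non-integer $K>1$ and large enough $s$, the longest attainable context is $\Theta((sL)^{\min\{L,\lfloor K\rfloor\}})$. For $K\ge10$ and all $L$ and $s$, we determine its logarithm up to an absolute constant. These laws hold with or without polarized channels. If all unpolarized gates stay below a common bound smaller than one, the optimal context is only linear in the depth and in the polarized capacity. By contrast, constant gates graded across layers reach a context exponential in the depth. The matching constructions require sufficiently long values.

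## 1 Introduction

SSMs such as S4 (Gu et al., 2021) and Mamba (Gu & Dao, 2023) compress a sequence into a state of fixed size. At each step a gate shrinks the old state and the new token is added. In S4 the gates are constants. Mamba computes them from the input, a mechanism called *selection*.

Wang et al. (2025) identify two pressures on these gates. If every gate is at most $A_{max}<1$, the influence of a token decays exponentially with distance (their Theorem 3.1). If every gate is at least $A_{min}>0$, a suitably normalized layer brings token representations closer together (their Theorem 4.2). They propose *polarization*, which fixes one gate at one and another at zero, and they find that it improves associative recall. They also ask how depth and context length should scale together.

Both theorems concern a single layer. They leave open whether some combination of depth, selection and polarization removes the difficulty. We settle this for a task that requires both keeping and replacing information. The input contains occasional *writes*, and the model must report the latest one. This is the flip-flop task of Liu et al. (2023) with a general alphabet. Only one value is ever needed, and a gate that switches between exactly zero and exactly one solves the noiseless task at all lengths (Sarrof et al., 2024).

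We first prove a limit on the context length for noisy SSMs whose gates have a bounded range. To preserve a value, the model must either move it to a higher layer or leave it in a slowly decaying channel. The first option uses up depth. The second uses up capacity, which stays occupied after the value becomes obsolete. A recursively chosen pattern of writes exhausts one of the two.

We then construct SSMs that meet this limit for long values. The two results give a scaling law for the task in depth, capacity and gate range. Finally, we determine up to a constant factor the context that polarization can provide when the other gates are bounded away from one.

## 2 Preliminaries

Information is measured in bits, and $[T]=\{1,\dots,T\}$.

**Deep SSMs.** An $L$-layer SSM has state $h_t=(h_t^1,\dots,h_t^L)\in\mathbb R^N$, where $h_0=0$ and

$$h_t^\ell=A_t^\ell h_{t-1}^\ell+b_t^\ell+\sigma\xi_t^\ell,\qquad \sigma=2^{-p},\quad p>0. \tag{1}$$

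The $\xi_t^\ell$ are independent standard Gaussian vectors. The coefficients $A_t^\ell,b_t^\ell$ are arbitrary measurable functions of the position $t$, the token $x_t$, the lower states $h_{t-1}^{<\ell},h_t^{<\ell}$, and fresh independent randomness $\omega_t$. This covers residual connections, normalizations and MLPs. A convolution of width $k$ is represented by $k-1$ extra layers with zero gates.

Each state coordinate must have second moment at most one on all the inputs described below. Thus $p$ is the precision and $Np$ is the capacity of the state.

**Selectivity.** Each layer is split into fixed *channels*, and $A_t^\ell$ is block diagonal with respect to them. The singular values of block $j$ always lie in $[\alpha_j,\beta_j]\subseteq[0,1]$. For a positive scalar gate, these are the $A_{min}$ and $A_{max}$ of that channel. Negative and complex gates are also covered. For an integer $s\ge1$, the SSM has *selectivity at most $s$* if

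$$\alpha_j\ge\beta_j^{\,s}\qquad\text{for every channel }j.$$

Constant gates, including both polarized gates, have $s=1$. For Mamba, where $A_t=\exp(\Delta_tA)$, one can take $s=\lceil\Delta_{max}/\Delta_{min}\rceil$. Different channels may have unrelated decay rates.

**Latest-value recall.** A *pattern* is a set $P\subseteq[T]$. Tokens at positions in $P$ are independent uniform values from a finite alphabet, and all other tokens are blank. The SSM *solves latest-value recall at length $T$ with $w\ge1$ bits* if

$$I(x_{\max P};h_t)\ge w\qquad\text{for all nonempty }P\subseteq[T]\text{ and }\max P\le t\le T.$$

By Fano's inequality, accuracy $\theta$ on an alphabet of size $V$ gives at least $\theta\log_2V-1$ bits. The *overhead* of the SSM is $Np/w$.

Let $T^*(L,K,s)$ be the largest length solved by an SSM with at most $L$ layers, overhead at most $K$ and selectivity at most $s$. In this maximum the alphabet, $w$ and $p$ are free.

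## 3 Can an SSM Both Keep and Replace a Value?

### 3.1 Bounded Selectivity Limits the Context

**Theorem 3.1 (Context limit).** *Suppose an $L$-layer SSM as in Sec. 2, with selectivity at most $s$ and overhead at most $K$, solves latest-value recall at length $T$. Let $u,v,m$ be positive integers with*

$$\frac{L-1}{u}+\frac{K-1}{mv}<1.$$

*Then*

$$T<(sm)^u\,s^v\binom{u+v}{u}.$$

*If $v=1$, then also $T<(1+sm)^u$.*

The proof is in Appendix B.2. The theorem needs no Lipschitz bound and no gap between the gates and one. Width and precision enter only through $K$. For example, if the capacity is at most $1.5$ times the value size, then $u=2L$ and $v=m=1$ are admissible, and the recursion in the proof gives $T\le 2sL$.

### 3.2 Keeping a Value Costs Depth or Capacity

The proof tracks two quantities. Let $X=x_{\max P}$ and $r\ge\max P$. The *headroom*

$$\phi(P,r)=\sum_{\ell=1}^{L-1}\min\Big\{1,\frac{I(X;h_r^{\le\ell})}{w}\Big\}\in[0,L-1]$$

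measures how many layers remain above the value. For a matrix $E=\operatorname{diag}(E^1,\dots,E^L)$ and independent standard Gaussians $Z^\ell$, the *cost*

$$c(P,r,E)=\frac1w\sum_{\ell=1}^LI\big(X;\,E^\ell h_r^\ell+\sigma Z^\ell\,\big|\,h_r^{<\ell}\big)$$

measures the capacity that the value would still occupy after decay by $E$. Write $\alpha$ and $\beta$ for the diagonal matrices equal to $\alpha_j$ and $\beta_j$ on channel $j$.

The upper gate bounds imply that, over any blank interval $(r,t]$, the cost $c(P,r,\beta^{t-r})$ and the loss of headroom sum to at least one (Lemma B.2). The lower gate bounds imply that the costs $c(P,r,\alpha^{t-r})$ of values overwritten by time $t$ sum to at most $K-1$ (Lemma B.3). Selectivity is what relates these two statements.

## 4 Understanding the Scaling of Depth and Context

### 4.1 A Ladder of Timescales

The matching SSM has $n$ stages, each slower than the one below it. While one stage holds a new value, the next has time to clear its old contents. Within a stage, the value is spread over $d$ layers and slides upward through $f$ positions, so one channel serves different digits in turn. This sharing lets depth extend the context at almost no cost in overhead.

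**Theorem 4.1 (Ladder construction).** *Let $n,d,f,\lambda,s\ge1$ and $q\ge2$ be integers, and let*

$$K>K_0:=n\cdot\frac{(d+f-1)(q+1)}{qd-1}\cdot\Big(1+\frac{q\lambda}{s}\Big).$$

*There is an SSM with $n(d+f-1)$ layers, selectivity at most $s$ and overhead at most $K$ that solves latest-value recall at a length $T\ge(1+\lambda f)^n$. Each layer has $q+1$ scalar channels with gates in $(0,1)$, and no map depends on the position. The values consist of $qd-1$ digits of $z$ bits, where $z$ is any integer with $z\ge C\log(2sNT)$ and $C$ depends only on $K/K_0$.*

The proof is in Appendix B.3.

### 4.2 The Scaling Law

**Theorem 4.2 (Optimal context length).**

1. *Fix a non-integer $K>1$. For all $L\ge1$ and $s\ge s_0(K)$,*
$$T^*(L,K,s)=\Theta_K\big((sL)^{\min\{L,\lfloor K\rfloor\}}\big).$$
2. *Fix $L$. For all $K\ge10L$ and $s\ge1$,*
$$T^*(L,K,s)=\Theta_L\big((sK)^L\big).$$
3. *Let $\nu=\min\{K,L\}$ and $\rho=\max\{K,L\}/\nu$. For all $K\ge10$, $L\ge1$ and $s\ge1$,*
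$$(2s\rho)^{\nu/140}\le T^*(L,K,s)<(2s\rho)^{6\nu}.$$

The proof is in Appendix B.4. By the first statement, each further power of $s$ requires one more layer and room for one more copy of the value. By the third, depth and overhead play symmetric roles. Increasing either one alone gives polynomial growth in context, and increasing both gives exponential growth.

## 5 Discussions

**Where the gates must be diverse.** Polarization spreads the gates across channels. Theorem 3.1 permits any such spread and depends only on the spread within a channel. Since Theorem 4.1 uses no polarized channel, Theorem 4.2 is the same whether or not they are allowed.

**Many keys.** For a single short value, a practical model has very large overhead. The bound is more restrictive when the value is a whole key-value table, rewritten in bursts of $k$ tokens. Group every $k$ steps into one, and absorb the intermediate noise into $\omega_t$. The result has the form (1), with gate bounds $\alpha_j^k,\beta_j^k$ and hence the same selectivity. Theorem 3.1 then bounds $\lfloor T/k\rfloor$, with $w$ equal to the information retained about the table.

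**Limitations.** Some precision assumption is necessary, because one exact real number can store the entire history. Our noise model does not cover constructions that exploit saturation or a particular rounding rule. It also excludes gates that read their own layer's state. The bounds concern worst-case write patterns, and the constructions use unrestricted token-wise maps. We make no claim about training or language-modeling loss.

## 6 Measuring the Gain from Polarization

We now allow unlimited selectivity and impose the recency hypothesis of Wang et al. (2025) instead. Call an SSM *$\kappa$-polarized* if $N_1$ of its coordinates have gate identically one and every other channel has $\beta_j\le A_{max}=e^{-\kappa}<1$. Zero-polarized channels are of the second kind. Define

$$K_1=\frac{N_1p}{w},\qquad R=\Big\lceil\frac{p+\ln(3N)}{\kappa}\Big\rceil.$$

After $R$ steps, the contents of a decaying channel lie below the noise.

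**Theorem 6.1 (Limit of polarization).** *If a $\kappa$-polarized $L$-layer SSM as in Sec. 2 solves latest-value recall at length $T$, then*

$$T\le(2K_1+1)(4LR+1).$$

*Conversely, for all $L\ge3$, $N_1\ge2$, $\kappa>0$ and sufficiently large integers $w$, some such SSM solves it at a length $T\ge K_1LR/20$.*

The proof is in Appendix B.5. A channel with gate one never frees its capacity, so the polarized channels can absorb only $O(K_1)$ well-separated writes.

Graded gates use the same resources far better. Theorem 4.1 with $q=2$ and $d=f=\lambda=s=1$ reaches $T=2^L$ using three constant gates per layer and $p,w=\Theta(L)$. For $\kappa\le1$, a $\kappa$-polarized SSM with the same $L,N,p,w$ is limited to $T=O(L^3/\kappa)$.

## 7 Conclusion

For latest-value recall in noisy SSMs, depth and polarization do not remove the tension between large and small gates. The optimal context is governed by the depth, the overhead and the range of decay rates within a channel, through the laws of Theorem 4.2. When the other gates are bounded away from one, polarization gives a gain linear in the polarized capacity, whereas graded timescales give an exponential gain.

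## Appendix A: Other Related Work

Wang & Xue (2023) prove exponential memory decay for stable SSMs, and Tong et al. (2026) compute a retrieval distance for a fixed gate. Such bounds weaken without limit as the gates approach one. Jelassi et al. (2024) and Zubić et al. (2026) prove state-size lower bounds for copying and function composition. Their arguments hold for arbitrary gates, so they cannot limit the context for a task that a single switching gate solves.

The closest statements concern time-invariant models. The preprint arXiv:2507.01829 states, with a proof sketch, that such models cannot maintain a flip-flop indefinitely in fixed memory. Alsmann et al. (2026) conjecture a similar impossibility for deep time-invariant SSMs in saturating arithmetic. Our bounds are quantitative and cover selective gates. They use a different precision model and do not settle that conjecture.

Several ideas come from earlier work. Lemma B.3 adapts the entropy-growth argument of Nayak (1999) for automata that must remember their last letter, in the spirit of Landauer (1961). Here the argument is applied layer by layer, conditionally on the lower layers, and with partial decay. The binomial recursion resembles those of Bentley & Saxe (1980) and Griewank (1992). Hierarchies of timescales appear in Benna & Fusi (2016) and Qin et al. (2023).

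## Appendix B: Proofs

### B.1 Two Information Inequalities

Write $\operatorname{Ent}$ for differential entropy. Every variable to which we apply it has finite second moments and contains an independent Gaussian summand, so all these entropies are finite. Throughout B.1 and B.2, the SSM solves latest-value recall at length $T$.

**Lemma B.1 (Comparison).** *Let $C,C'$ be square matrices with $C'^\top C'\preceq C^\top C$. Let $S$ have finite second moments, and let $Z$ be a standard Gaussian independent of $(X,S)$. Then*

$$I(X;C'S+\sigma Z)\le I(X;CS+\sigma Z),\qquad \operatorname{Ent}(C'S+\sigma Z)\le\operatorname{Ent}(CS+\sigma Z).$$

*Proof.* We have $C'=\Gamma C$ for some $\Gamma$ with $\|\Gamma\|\le1$. For an independent standard Gaussian $Z'$, the vector

$$\Gamma(CS+\sigma Z)+\sigma(I-\Gamma\Gamma^\top)^{1/2}Z'$$

has the same joint law with $(X,S)$ as $C'S+\sigma Z$. Data processing gives the first inequality. The case $X=S$ gives the second. ∎

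In particular, $c(P,r,E)$ is nondecreasing in the entries of a nonnegative diagonal $E$.

We will also use the following consequence of (1). Fix a layer $\ell$ and times $r<t$. Let $Y$ collect the tokens, auxiliary randomness and noise in $(r,t]$, except for $\xi_t^\ell$. Then $Y$ is independent of everything up to time $r$, and

$$h_t^\ell=\Phi h_r^\ell+\psi+\sigma\xi_t^\ell, \tag{2}$$

where $\Phi$, $\psi$ and $h_t^{<\ell}$ are functions of $(h_r^{<\ell},Y)$. The matrix $\Phi$ is block diagonal, and its singular values on channel $j$ lie in $[\alpha_j^{t-r},\beta_j^{t-r}]$.

**Lemma B.2 (Cost of keeping).** *If $\max P\le r<t\le T$, then $\phi(P,t)\le\phi(P,r)$ and*

$$c(P,r,\beta^{t-r})+\phi(P,r)-\phi(P,t)\ge1.$$

*Proof.* The state $h_t^{\le\ell}$ is a function of $h_r^{\le\ell}$ and independent randomness. This gives the first claim.

Put $U=h_r^{<\ell}$. By (2), the chain rule, and Lemma B.1 applied for each value of $(U,Y)$,

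$$\begin{aligned}I(X;h_t^{\le\ell})&\le I(X;U,Y)+I(X;\Phi h_r^\ell+\sigma\xi_t^\ell\mid U,Y)\\&\le I(X;U)+I(X;\beta^{t-r}h_r^\ell+\sigma Z^\ell\mid U).\end{aligned}$$

Divide by $w$, use $\min\{1,a+b\}\le\min\{1,a\}+b$ for $b\ge0$, and sum over $\ell\in[L]$. The left side becomes $\phi(P,t)+1$, because $I(X;h_t)\ge w$. The right side becomes $\phi(P,r)+c(P,r,\beta^{t-r})$. ∎

**Lemma B.3 (Costs accumulate).** *Let $0=r_0<r_1<\dots<r_k<t\le T$, with $k\ge0$. Let $P\subseteq[t]$ meet every interval $(r_{i-1},r_i]$, and put $P_i=P\cap[r_i]$. Let $\Pi$ be the projection onto a set of channels with $N_\Pi$ coordinates in total. Then*

$$\sum_{i=1}^kc(P_i,r_i,\Pi\alpha^{t-r_i})\le\frac{N_\Pi p}{w}.$$

*If $\Pi=I$ and $P$ also meets $(r_k,t]$, the sum is at most $Np/w-1$.*

*Proof.* Fix $\ell$ and put $r_{k+1}=t$. Let $S_i$ and $\xi$ be the restrictions of $h_{r_i}^\ell$ and $\xi_t^\ell$ to the chosen channels, and let $N_\ell$ be their dimension. Define

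$$U_i=h_{r_i}^{<\ell},\qquad W_i=\alpha^{t-r_i}S_i+\sigma\xi\quad(0\le i\le k),\qquad W_{k+1}=S_{k+1}.$$

Let $X_i$ be the last value written in $(r_{i-1},r_i]$, or a constant if there is none. Let $Y_i$ collect the tokens, auxiliary randomness and noise in that interval, except for $\xi_t^\ell$.

Both $U_i$ and $X_i$ are functions of $(U_{i-1},Y_i)$. Given this pair, (2) shows that $W_i$ is a translate of $CS_{i-1}+\sigma\xi$, where $C^\top C\succeq\alpha^{2(t-r_{i-1})}$. Also, $Y_i$ is independent of $(U_{i-1},S_{i-1},\xi)$. Lemma B.1 therefore gives

$$\operatorname{Ent}(W_i\mid U_i,X_i)\ge\operatorname{Ent}(W_i\mid U_{i-1},Y_i)\ge\operatorname{Ent}(W_{i-1}\mid U_{i-1}).$$

Hence

$$I(X_i;W_i\mid U_i)\le\operatorname{Ent}(W_i\mid U_i)-\operatorname{Ent}(W_{i-1}\mid U_{i-1}).$$

Sum over $i$. Since $W_0=\sigma\xi$ and each coordinate of $W_{k+1}$ has second moment at most one,

$$\sum_{i=1}^{k+1}I(X_i;W_i\mid U_i)\le\frac{N_\ell}2\log_2(2\pi e)-\frac{N_\ell}2\log_2(2\pi e\sigma^2)=N_\ell p.$$

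Now sum over $\ell$. By causality, the terms with $i\le k$ give $w$ times the stated costs. The terms with $i=k+1$ are nonnegative. Under the additional hypothesis, the chain rule shows that they sum to $I(X_{k+1};h_t)\ge w$. ∎

The case $k=0$ shows that the overhead is always at least one.

### B.2 Proof of Theorem 3.1

Choose $\delta\in(0,1)$ with

$$\frac{L-1}{u}<\delta<1-\frac{K-1}{mv}. \tag{3}$$

We say that $P$ has a *jam of size $k$ in $(t_0,t_1]$* if there are times $t_0=r_0<r_1<\dots<r_{k+1}=t\le t_1$ such that $P\subseteq[t]$ meets every $(r_{i-1},r_i]$ and

$$c(P\cap[r_i],r_i,\beta^{s(t-r_i)})>1-\delta\qquad(1\le i\le k).$$

Since $\beta^s\le\alpha$, Lemmas B.1 and B.3 show that every jam satisfies

$$k(1-\delta)\le K-1. \tag{4}$$

Define $G(a,0)=G(0,b)=1$ and, for $a,b\ge1$,

$$G(a,b)=(1+s(m-1))\,G(a-1,b)+s\,G(a,b-1).$$

**Claim.** *Let $t_1=t_0+G(a,b)\le T$ and $P_0\subseteq[t_0]$. One can add a nonempty subset of $(t_0,t_1]$ to $P_0$ so that the resulting pattern $P$ satisfies one of the following:*

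- *(i) $\phi(P,t_1)\le L-1-a\delta$;*
- *(ii) $P$ has a jam of size $mb$ in $(t_0,t_1]$.*

*Proof.* We use induction on $a+b$. If $a=0$ or $b=0$, add the single position $t_0+1$.

Otherwise put $g=G(a-1,b)$, $g'=G(a,b-1)$ and $r_i=t_0+ig$. Note that $r_m<r_m+g'\le t_1$.

Apply the claim for $(a-1,b)$ successively on $(r_{i-1},r_i]$ for $i=1,\dots,m$. If some application gives (ii), we are done. Otherwise we obtain patterns $P_1\subset\dots\subset P_m$ with

$$\phi(P_i,r_i)\le L-1-(a-1)\delta.$$

If some $P_i$ satisfies (i) at time $t_1$, we are again done. Otherwise $\phi(P_i,r_i)-\phi(P_i,t_1)<\delta$ for every $i$, and Lemma B.2 gives

$$c(P_i,r_i,\beta^{t_1-r_i})>1-\delta\qquad(1\le i\le m). \tag{5}$$

Apply the claim for $(a,b-1)$ to $P_m$ on $(r_m,r_m+g']$. If it gives (i), then (i) still holds at $t_1$, because headroom is nonincreasing. Otherwise it gives a jam of size $m(b-1)$ with final time $t\le r_m+g'$. For $i\le m$,

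$$s(t-r_i)\le s(m-i)g+sg'\le s(m-1)g-(i-1)g+sg'=t_1-r_i.$$

By monotonicity of the cost, (5) remains true with $\beta^{s(t-r_i)}$ in place of $\beta^{t_1-r_i}$. Prepending $r_1,\dots,r_m$ gives a jam of size $mb$. ∎

Suppose $T\ge G(u,v)$, and apply the claim with $t_0=0$ and $(a,b)=(u,v)$. By (3), alternative (i) gives negative headroom and alternative (ii) contradicts (4). Hence $T<G(u,v)$.

Since $1+s(m-1)\le sm$, Pascal's rule gives $G(u,v)\le(sm)^us^v\binom{u+v}u$. For $v=1$, the recursion gives $G(a,1)\le(1+sm)G(a-1,1)$, which proves the second bound. ∎

### B.3 Proof of Theorem 4.1

**Encoding.** Store each $z$-bit digit as a multiple of $2^{-z-1}$ in $[0,1/2)$. Add one dummy digit, the *timer*, whose content is always $1/2$. Arrange the $qd$ digits in columns $0,\dots,q-1$ of height $d$, with the timer at the bottom of column $q-1$. The *age* is the number of steps since the latest write.

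**Schedule.** There are stages $j=0,\dots,n-1$, ordered from bottom to top. Each has $d+f-1$ layers, and each layer has scalar channels numbered $0,\dots,q$. Put

$$k_*=q(f-1)+1,\qquad D_j=(1+\lambda k_*)^j,\qquad T=D_n\ge(1+\lambda f)^n.$$

For $0\le k\le k_*$, *tick $k$* of stage $j$ is the age $D_j-1+k\lambda D_j$. The last tick of one stage is the first tick of the next, and the last tick overall is age $T-1$.

Each stage has *placements* $i=0,\dots,qf-1$. Placement $i$ puts column $i\bmod q$ into channel $i\bmod(q+1)$ of layers $\lfloor i/q\rfloor+1,\dots,\lfloor i/q\rfloor+d$ of the stage. It is *loaded* at tick $\max\{0,i-q+1\}$ and *held* through tick $\min\{i+1,k_*\}$. This schedule has three properties.

**(S1)** Every digit is held somewhere at every age below $T$. When a digit is loaded at a positive age, it is also held in a strictly lower layer. For $i\ge q$ the source is placement $i-q$. For $i<q$ it is one of the last $q$ placements of the preceding stage.

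**(S2)** A placement in stage $j$ is held for at most $q\lambda D_j$ steps after loading. Placement $i$ ends by tick $i+1$. The next placement with the same channel number is $i+q+1$, and it is loaded at tick $i+2$, at least $D_j$ steps later.

**(S3)** For $0\le y<f$, the timer is held in layer $y+1$ of the stage from tick $qy$ through tick $\min\{q(y+1),k_*\}$. That channel is not loaded at any later age, since later placements lie in higher layers. A placement with $\lfloor i/q\rfloor=y$ is loaded by tick $qy$ and lies in layers $y+1$ and above. Hence, for every channel, the timer positions in strictly lower layers cover all positive ages up to its last loading age.

**Dynamics.** Set

$$z'=z+\lceil\log_2(8(1+Tz))\rceil,\qquad\beta_j=2^{-z'/(sD_j)},\qquad p=z'(1+q\lambda/s).$$

A channel in stage $j$ uses gate $\beta_j^s$ during the $D_j$ consecutive ages that end at each of its loading ages. At all other times it uses gate $\beta_j$. Its input is the assigned digit at a loading age, and zero otherwise.

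Loading ages in stage $j$ are at least $D_j-1$, so these $D_j$ ages are nonnegative. By (S2), they come after any previous placement in that channel has ended.

**Error bound.** Suppose for now that these rules are followed exactly. Consider the event $\mathcal E$ that every coordinate of every $\xi_t^\ell$ with $t\le T$ has absolute value at most $z$. Its complement has probability at most $2NTe^{-z^2/2}$. Put

$$\eta=2^{-z'}(1+Tz)\le2^{-z-3}.$$

Each load multiplies the earlier contents by $\beta_j^{sD_j}=2^{-z'}$. By induction, on $\mathcal E$ every coordinate has absolute value at most $1/2+\eta<3/4$. Suppose a channel was loaded with $x$ exactly $\tau$ steps ago and has used gate $\beta_j$ with zero input since. Its content $h$ then satisfies

$$|h-\beta_j^\tau x|\le\beta_j^\tau2^{-z'}+2^{-p}Tz. \tag{6}$$

While the digit is held, (S2) gives $\beta_j^\tau\ge2^{z'-p}$. Hence $|\beta_j^{-\tau}h-x|\le\eta$, and rounding recovers $x$ once $\tau$ is known.

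**Reading the age.** Consider a timer position and an elapsed time $\tau$ within its holding period. At elapsed time $\tau$, its content is at least $\beta_j^\tau(1/2-\eta)$. At all later times before the next write, (6) bounds its content by $\beta_j^\tau(\beta_j/2+\eta)$. The same upper bound holds before the first write.

These bounds are separated if $4\eta<1-\beta_j$. Since $1-\beta_j\ge1/(2sT)$, this holds when $2^z>sT$. Thresholding the content therefore gives the exact elapsed time, or reports that the timer has expired.

A layer now acts as follows. If the current token is a write, the age is zero. Otherwise it scans the timer positions in lower layers from the bottom, and stops at the first one that has not expired. Each position is loaded as the previous one ends, so this scan returns the true age. If all have expired, then by (S3) either nothing has been written or the layer's loading ages have passed. In both cases it uses gate $\beta_j$ and zero input.

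Digits to be loaded are read from the token or, by (S1), from a lower layer. Induction on time and layer shows that these token-wise maps follow the rules exactly on $\mathcal E$. The same scan over all layers decodes the latest value.

**Resources.** Let all digit decoders take values in $[0,1/2]$. Then every coordinate has fourth moment $O(T^4)$. By Cauchy–Schwarz, its second moment is at most

$$9/16+O\big(T^2\Pr(\mathcal E^c)^{1/2}\big).$$

For $z\ge C\log(2sNT)$ with $C$ large, this is at most one, and Fano's inequality allows $w=(qd-1)z-2$. Finally,

$$\frac{Np}{w}\le K_0\,\frac{z'}{z-2}\le K,$$

provided $C$ is large enough in terms of $K/K_0$. ∎

### B.4 Proof of Theorem 4.2

**Upper bounds.** Theorem 3.1 with $u=L$, $v=1$ and $m=\lceil KL\rceil$ gives

$$T^*<(1+s\lceil KL\rceil)^L.$$

This proves the upper bound in statement 2, and in statement 1 when $L\le\lfloor K\rfloor$. For the rest of statement 1, take $m=1$ and $v=\lfloor K\rfloor>K-1$. Some $u=O_K(L)$ is admissible, so $T^*<s^v(u+v)^v=O_K((sL)^v)$.

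For statement 3 with $L\ge K$, take $u=2L$, $v=\lfloor2K\rfloor$ and $m=1$. We have $\binom{u+v}{v}\le(3(1+u/v))^v$, and the right side increases with $v$. Also, when $m=1$ the recursion for $G$ in B.2 has first coefficient one, so $G(u,v)\le s^v\binom{u+v}v$. This is the form of the bound used here and in the preceding paragraph. Hence

$$T^*<(6s\rho)^{2K}\le(2s\rho)^{6\nu}.$$

If $K>L$, take $u=v=2L$ and $m=\lceil\rho\rceil\le2\rho$. Then

$$T^*<(2s\rho)^{2L}(4s)^{2L}\le(2s\rho)^{6\nu}.$$

**Lower bound in statement 1.** Choose $\gamma\in(0,1)$ and $q\ge2$, depending only on $K$, such that

$$\lfloor K\rfloor(1+\gamma)^2\frac{q+1}{q-1}<K.$$

For $s\ge q/\gamma$, apply Theorem 4.1 with

$$n=\min\{L,\lfloor K\rfloor\},\quad d=\big\lceil\lfloor L/n\rfloor/2\big\rceil,\quad f=\lceil\gamma d\rceil,\quad\lambda=\lfloor\gamma s/q\rfloor.$$

The depth is at most $n(2d-1)\le L$. Since $d+f-1\le(1+\gamma)d$ and $qd-1\ge(q-1)d$, we have $K_0<K$. The length is at least $(\lambda f)^n=\Omega_K((sL)^n)$.

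**Lower bounds in statements 2 and 3.** Take

$$n=\min\{L,\lfloor K/10\rfloor\},\quad B=\lfloor K/(10n)\rfloor,\quad\lambda=sB,\quad q=2,\quad d=f=\lfloor(L/n+1)/2\rfloor.$$

The depth is at most $L$, and $K_0=3n(1+2B)\le9nB<K$. Thus $T^*\ge(1+sBd)^n$, where

$$B\ge\max\{1,K/(20n)\},\qquad d\ge\max\{1,L/(3n)\}.$$

If $K\ge10L$, then $n=L$ and $T^*\ge(sK/(20L))^L$. This proves statement 2.

In general $\nu/20\le n\le\nu$, so

$$1+sBd\ge\max\{2,s\rho/20\}\ge(2s\rho)^{1/7}.$$

The last step follows by treating $2s\rho\le128$ and $2s\rho>128$ separately. Raising to the power $n$ proves statement 3. ∎

### B.5 Proof of Theorem 6.1

**Upper bound.** Let $\Pi$ project onto the coordinates with gate identically one. Every other coordinate of $\beta^Rh_r$ has second moment at most $e^{-2\kappa R}$. The chain rule and the Gaussian bound on entropy give

$$c(P,r,\beta^R)\le c(P,r,\Pi)+\frac{N}{2w}\log_2\big(1+4^pe^{-2\kappa R}\big)\le c(P,r,\Pi)+\frac14. \tag{7}$$

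Put $F=4LR+1$ and $k=\lfloor2K_1\rfloor+1$, and suppose $T>kF$. Write at positions $t_i=1+(i-1)F$ for $i\in[k]$, and let $P_i=\{t_1,\dots,t_i\}$.

Split $[t_i,t_i+4LR]$ into $4L$ intervals of length $R$. Over all of them, $\phi(P_i,\cdot)$ falls by at most $L-1$. So it falls by less than $1/4$ on one of them, say $[r_i,r_i+R]$. Lemma B.2 and (7) give $c(P_i,r_i,\Pi)>1/2$.

On the chosen coordinates $\alpha_j=1$. Lemma B.3 with $t=T$ therefore gives $k/2<K_1$, a contradiction. Hence $T\le kF\le(2K_1+1)(4LR+1)$.

**Construction.** Use values with one digit of $z=w+2$ bits. Put

$$\Lambda=\lfloor z\ln2/\kappa\rfloor,\qquad\tau_*=(L-2)\Lambda,\qquad T=N_1\tau_*.$$

Define $z'$ and $\eta$ as in B.3, and let $p=z+z'$.

Each layer $y\le L-2$ has one channel for the digit and one for the timer. Both are loaded with gate zero at age $(y-1)\Lambda$, and they use gate $e^{-\kappa}$ otherwise. Since $e^{-\kappa\Lambda}\ge2^{z'-p}$, the estimate (6) and the timer scan of B.3 apply for large $z$. On $\mathcal E$, these layers determine the age and the value through age $\tau_*$, and they detect larger ages.

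At age $\tau_*$ the value is *committed*. Layer $L-1$ has one channel with gate one, which counts commits in units of $1/(2N_1)$. Layer $L$ has $N_1-1$ channels with gate one. At the $j$-th commit, it reads $j$ from the counter and adds the value to its $j$-th channel.

The $j$-th commit occurs no earlier than time $j(\tau_*+1)$, so there are at most $N_1-1$ commits. On $\mathcal E$, the noise in these channels is at most $\eta$, so they are read exactly for large $z$. At ages above $\tau_*$, the latest value is in the channel named by the counter. The second-moment and information conditions follow as in B.3.

As $z\to\infty$, we have $K_1\to2N_1$ and $R\sim2z/\kappa$. Therefore

$$\frac{T}{K_1LR}\longrightarrow\frac{L-2}{L}\cdot\frac{\ln2}{4}\ge\frac{\ln2}{12}>\frac1{20}.\qquad∎$$
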